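\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Impact Of A Raise On The Optimal Retirement Date]{Impact Of A Raise On The Optimal Retirement Date When Leisure Substitutes For Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does a higher wage make an agent retire later? We study this question in the investment, consumption and retirement model of Gang and Shin, where leisure is a perfect substitute for consumption, and we allow a general utility function and a credit limit. A raise moves the retirement wealth threshold up, but it also helps the agent to reach it. We prove that if borrowing against future wages is either unrestricted or forbidden, then a raise postpones the retirement of every debt-free agent on every sample path, whatever her risk aversion. This statement fails for every intermediate credit limit, and it fails for debtors. With unrestricted borrowing and non-increasing absolute risk aversion, the retirement date of a debtor is U-shaped in the wage. One wage minimizes it on all paths at once, and this wage increases with the debt. Finally, within a natural class of preferences, perfect substitution is the only specification for which the result for debt-free agents always holds.
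\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Adding an irreversible retirement decision to the problem of Merton \cite{M1,M2} leads to a free boundary problem, whose usual solution is to retire when wealth reaches a threshold (Choi and Shim \cite{CS}; Farhi and Panageas \cite{FP}; Dybvig and Liu \cite{DL}). Jeon and Koo \cite{JK} solved the problem for general utility functions before and after retirement. Borrowing constraints are treated in \cite{FP,DL,JK2,DM}, and more recently by Ha et al.\ \cite{HJO} and Gang et al.\ \cite{GPS}.

Our benchmark is the model of Gang and Shin \cite{GS}, in which utility is an exponential function of $\alpha c+(1-\alpha)l$, and leisure $l$ rises from $\underline L$ to $\overline L$ at retirement. Retirement is then worth exactly $\Delta=\frac{1-\alpha}{\alpha}(\overline L-\underline L)$ units of consumption. They show that the agent never retires if and only if her wage $Y$ is at least $\Delta$, and that below $\Delta$ the retirement threshold increases with $Y$. They interpret the latter fact as a tendency to delay retirement \cite[Proposition 9.1 and Remark 9.2]{GS}. However, a better-paid agent also has more income with which to reach her threshold. We therefore ask: \emph{if two agents have the same wealth, the same preferences and the same stock returns, does the better-paid one retire later?}

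This is a question about the slope of the lifetime labor supply curve. In static models with separable utility, the slope is governed by relative risk aversion (Chetty \cite{C}; Eisenhauer \cite{E}). Wealth effects on the retirement age in life-cycle models are studied by Kimball and Shapiro \cite{KS} and Bloom et al.\ \cite{BCM}. In the power utility model of \cite{FP}, homogeneity makes the retirement time a function of the ratio of wealth to wage, so the effect of a raise has the sign of wealth. The model of \cite{GS} has no such scaling. The comparative statics for retirement in \cite{GS,DM,GPS} concern thresholds, and we know of no earlier comparison of the retirement dates themselves in a portfolio model without homogeneity.

We use the martingale method (Karatzas et al.\ \cite{KLS}; Cox and Huang \cite{CH}; Karatzas and Wang \cite{KW}), with the shadow prices of He and Pag\`es \cite{HP} and El Karoui and Jeanblanc-Picqu\'e \cite{EJ} for the credit limit. The form of the optimal plan is known from the works above, and we derive it in the coordinates that we need. The main new step is to express the effect of a raise as a difference of two averages which are stochastically ordered.

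We obtain three results. The utility is $u(c)$ before retirement and $u(c+\Delta)$ afterwards, for a general $u$, and debt may not exceed a limit $K\in[0,\infty]$. The case $K=\infty$ with exponential $u$ is the model of \cite{GS}.

First, for every $u$, a raise postpones the retirement of every agent with non-negative wealth on every path, provided that $K=0$ or $K\ge\Delta/r$, where $r$ is the interest rate. No bound on risk aversion is needed, although the wealth effect is strict. The statement is false for every other $K$, and it is false for debtors (Theorem \ref{thm:main}).

Second, if absolute risk aversion is non-increasing, we find the whole shape of the curve (Theorem \ref{thm:U}). For $K=\infty$, the retirement date of an agent with wealth $x<0$ decreases up to a wage $Y^*(x)$ and increases afterwards. This wage does not depend on the path, and it rises from $0$ to $\Delta$ as the debt grows. For $0<K<\Delta/r$ there is a second critical wage, above which a raise postpones retirement at all wealth levels.

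Third, the first result is specific to the preferences of \cite{GS}. If $c+\Delta$ is replaced by any other smooth concave consumption equivalent under which leisure is a normal good, then some debt-free agent with exponential utility retires earlier after a raise (Theorem \ref{thm:converse}).

Sections \ref{sec:model} and \ref{sec:problem} describe the model and the optimization problem. Section \ref{sec:dual} introduces the dual functions, Section \ref{sec:free} solves the free boundary problem, and Section \ref{sec:verify} verifies the solution. The first two results are proved in Section \ref{sec:properties} and the third in Section \ref{sec:exp}. Section \ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

Let $(B_t)_{t\ge0}$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)_{t\ge 0}$ satisfying the usual conditions. There is a bond with interest rate $r>0$, and a stock following geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. We write $\theta:=(\mu-r)/\sigma$ and $H_t:=e^{-(r+\theta^2/2)t-\theta B_t}$.

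The agent receives a wage $Y>0$ until a stopping time $\tau\in[0,\infty]$ of her choice. She consumes at rate $c_t\ge0$ and holds the amount $\pi_t$ in the stock, so her wealth satisfies
\begin{equation}\label{eq:wealth}
\dd X_t=\{rX_t+(\mu-r)\pi_t-c_t+Y\mathbf 1_{\{t<\tau\}}\}\dd t+\sigma\pi_t\dd B_t,\qquad X_0=x.
\end{equation}
Fix a credit limit $K\in[0,\infty]$. A plan $(c,\pi,\tau)$ is admissible if $c$ and $\pi$ are progressively measurable, $\int_0^t(c_s+\pi_s^2)\dd s<\infty$ for all $t$, and
\[
X_t\ge-\min(K,Y/r)\quad\text{for }t<\tau,\qquad X_t\ge0\quad\text{for }t\ge\tau .
\]
We always assume that $x>-Y/r$ and $x\ge-K$.

\section{Optimization problem}\label{sec:problem}

Let $\beta>0$ and $\Delta>0$. The agent maximizes
\begin{equation}\label{eq:objective}
\E\left[\int_0^\tau e^{-\beta t}u_0(c_t)\dd t+\int_\tau^\infty e^{-\beta t}u_1(c_t)\dd t\right],
\qquad u_0(c):=u(c),\quad u_1(c):=u(c+\Delta),
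\end{equation}
over the admissible plans for which the negative part of the integrand is integrable. We consider wages $Y\in(0,\Delta)$, which is the range in which retirement can occur in \cite{GS}.

The polynomial $\frac{\theta^2}{2}m^2+(r-\beta-\frac{\theta^2}{2})m-r$ is negative at $0$ and at $1$. We denote its roots by $-a$ and $b$, so that
\[
a>0,\qquad b>1,\qquad r=\tfrac12\theta^2ab .
\]
In the notation of \cite{GS}, $a=m_+-1$ and $b=1-m_-$.

We assume that $u\in C^2((0,\infty))$, $u'>0>u''$ and $u'(\infty)=0$, and we put $u(0):=u(0+)\ge-\infty$. For $\zeta\in\R$ and $i\in\{0,1\}$, let
\[
\psi_i(\zeta):=\max_{c\ge0}\{e^\zeta u_i(c)-c\},
\]
and let $C_i(\zeta)$ be the maximizer. Thus $\zeta$ is minus the logarithm of the marginal value of wealth. We impose the usual finiteness condition
\begin{equation}\label{eq:finite}
\int_0^\infty e^{-b\zeta}C_0(\zeta)\dd\zeta<\infty .
\end{equation}
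By adding a constant to $u$, we may assume that $u(\Delta)\ge0$. Up to a positive affine transformation, the preferences of \cite{GS} are given by $u(c)=(1-e^{-\gamma c})/\gamma$, for which \eqref{eq:finite} always holds.

For Theorem \ref{thm:converse} we also need the wider class
\begin{equation}\label{eq:phi}
u_1=u\circ\varphi,\qquad \varphi\in C^2([0,\infty))\text{ concave},\quad\varphi(0)=\Delta,\quad\varphi'\ge1 .
\end{equation}
Here $\varphi(c)-c$ is the consumption value of leisure, and $\varphi'\ge1$ says that this value does not fall as consumption rises. When $K=\infty$, Sections \ref{sec:dual}--\ref{sec:verify} are proved for every $\varphi$ in \eqref{eq:phi}. Everywhere else $\varphi(c)=c+\Delta$, unless we say otherwise.

\section{Dual functions}\label{sec:dual}

Each $C_i$ is continuous and non-decreasing, is $C^1$ except at one point at most, and has limits $0$ and $\infty$ at $-\infty$ and $\infty$. Also $\psi_i(-\infty)=0$, and the envelope theorem gives
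\begin{equation}\label{eq:envelope}
\psi_i'=e^\zeta u_i(C_i)=\psi_i+C_i .
\end{equation}
Define
\[
Z_t:=(r-\beta+\tfrac12\theta^2)t+\theta B_t,\qquad \cL f:=\tfrac12\theta^2\{f''+(a-b)f'-abf\}.
\]
Then $H_t=e^{-\beta t-Z_t}$, and the drift of $H_tf(\zeta+Z_t)$ is $H_t\,\cL f(\zeta+Z_t)$.

Let $h$ be continuous and bounded near $-\infty$, with $\int_0^\infty e^{-b\zeta}|h(\zeta)|\dd\zeta<\infty$. Put
\[
P_ah(\zeta):=a\int_0^\infty e^{-at}h(\zeta-t)\dd t,\qquad P_bh(\zeta):=b\int_0^\infty e^{-bt}h(\zeta+t)\dd t .
\]
By the resolvent formula for Brownian motion with drift, $Rh(\zeta):=\E\int_0^\infty H_t\,h(\zeta+Z_t)\dd t$ satisfies
\begin{equation}\label{eq:resolvent}
Rh=\frac{bP_ah+aP_bh}{r(a+b)},\qquad (Rh)'=\frac{ab(P_bh-P_ah)}{r(a+b)}=bRh-\frac brP_ah,\qquad \cL Rh=-h .
\end{equation}
This applies to $C_i$, $\psi_i$ and $\psi_i'$. Indeed, $C_1(\zeta)\le C_0(\zeta+\ln\varphi'(0))$, and the integrability of $\psi_i$ follows from $(e^{-\zeta}\psi_i)'=e^{-\zeta}C_i$, Fubini's theorem and $b>1$. We set
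\[
W_i:=RC_i=(R\psi_i)'-R\psi_i,\qquad g:=\psi_1-\psi_0,\qquad G:=P_ag .
\]
The function $W_1$ is the wealth of a retiree, and $g$ is the flow value of leisure in units of money.

\begin{lemma}\label{lem:basic}\ \\
(i) $g'=g+C_1-C_0\ge0$, $g(-\infty)=0$ and $g(\infty)\ge\Delta$. The function $G$ has the same limits as $g$, and $G'=a(g-G)=P_ag'>0$.\\
(ii) $W_i$ maps $\R$ onto $(0,\infty)$, and $0<W_i'\le bW_i$, with equality wherever $C_i=0$.\\
(iii) Let $\varphi(c)=c+\Delta$, $\delta:=-\ln u'(\Delta)$ and $C_\Delta:=\min(C_0,\Delta)$. Then $g'=g-C_\Delta$. On $[\delta,\infty)$ we have $g=\Delta$. On $(-\infty,\delta)$ we have $g'>0$ and $W_1'=bW_1$.
\end{lemma}

\begin{proof}
Part (ii) follows from \eqref{eq:resolvent} and the properties of $C_i$. By \eqref{eq:envelope},
\[
g'=g+C_1-C_0=e^\zeta\{u(\varphi(C_1))-u(C_0)\}.
\]
If $\varphi(c)=c+\Delta$, then $C_1=(C_0-\Delta)^+$ and $C_0(\delta)=\Delta$, which gives (iii). In general, $u'(\varphi(C_1))\le u_1'(C_1)\le e^{-\zeta}$, so $\varphi(C_1)\ge C_0$. This inequality is strict when $C_0<\Delta$. Hence $g'\ge0$, and $g'>0$ near $-\infty$, so $P_ag'>0$. Finally, $g(\infty)\ge\Delta$ follows from $\varphi(c)\ge c+\Delta$ and (iii).
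\end{proof}

We will use a standard change of variable (see Dayanik and Karatzas \cite{DK}). For a function $f$ with locally absolutely continuous derivative, put
\begin{equation}\label{eq:transform}
\tilde f(v):=e^{a\zeta}f(\zeta),\qquad v=e^{(a+b)\zeta}.
\end{equation}
Then $\tilde f'=e^{-b\zeta}(f'+af)/(a+b)$, and $\tilde f''$ has the sign of $\cL f$ almost everywhere.

\section{Solution to the free boundary problem}\label{sec:free}

Let $z$ be a candidate retirement boundary. The value of the option to work is $w:=0$ on $[z,\infty)$ and
\begin{equation}\label{eq:w}
w(\zeta):=\frac{ab}{r(a+b)}\int_\zeta^z\big(e^{a(s-\zeta)}-e^{-b(s-\zeta)}\big)(g(s)-Y)\dd s,\qquad\zeta\le z .
\end{equation}
This is the unique solution of $\cL w=g-Y$ on $(-\infty,z]$ with $w(z)=w'(z)=0$. By \eqref{eq:resolvent}, it can also be written as
\begin{equation}\label{eq:w2}
w(\zeta)=\frac Yr-Rg(\zeta)+\frac{a(P_bg(z)-Y)e^{b(\zeta-z)}-b(Y-G(z))e^{a(z-\zeta)}}{r(a+b)} .
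\end{equation}
The wealth of a worker is $W:=W_1+w'-w$ on $(-\infty,z]$. Define
\begin{align*}
q(t)&:=\frac{ab\{(a+1)e^{at}+(b-1)e^{-bt}\}}{r(a+b)}>0,\\
Q(t)&:=\int_0^tq(s)\dd s=\frac{b(a+1)e^{at}-a(b-1)e^{-bt}}{r(a+b)}-\frac1r .
\end{align*}
Then \eqref{eq:w} and \eqref{eq:w2} give
\begin{align}
W(\zeta)&=W_1(\zeta)+\int_\zeta^zq(s-\zeta)(Y-g(s))\dd s\label{eq:W}\\
&=W_0(\zeta)-\frac Yr+\frac{a(b-1)(P_bg(z)-Y)e^{b(\zeta-z)}+b(a+1)(Y-G(z))e^{a(z-\zeta)}}{r(a+b)} .\label{eq:W2}
\end{align}
In particular, $\cL W=Y-C_0$. We call $Y\le rK$ the \emph{slack case} and $Y>rK$ the \emph{binding case}.

\begin{proposition}\label{prop:free}
In the slack case, let $z:=G^{-1}(Y)$ and $\ell:=-\infty$. In the binding case, there is exactly one pair of real numbers $\ell<z$ such that
\[
G(z)<Y<g(z),\qquad W(\ell)=-K,\qquad W'(\ell)=0,
\]
and it satisfies $W''(\ell)>0$. In both cases:\\
(i) $G(z)\le Y<g(z)\le P_bg(z)$.\\
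(ii) $W'>0$ on $(\ell,z]$, $W(\ell)=-\min(K,Y/r)$ and $W(z)=W_1(z)$.\\
(iii) $w(\zeta)>0$ for all real $\zeta\in[\ell,z)$.
\end{proposition}

\begin{proof}
In the slack case, (i) and (ii) follow from Lemma \ref{lem:basic} and \eqref{eq:W2}.

In the binding case, define $z_-<z_+$ by $g(z_-)=Y=G(z_+)$, and put $n(z):=\inf_{\zeta\le z}W(\zeta)$. For $z\in[z_-,z_+)$, \eqref{eq:W2} shows that $W(\zeta)\to\infty$ as $\zeta\to-\infty$, locally uniformly in $z$. So the infimum is attained and $n$ is continuous there. It is strictly decreasing because
\begin{equation}\label{eq:Wz}
\partial_zW(\zeta)=-q(z-\zeta)(g(z)-Y)<0\qquad\text{for }z>z_- .
\end{equation}
We have $n(z_-)>0$ by \eqref{eq:W}, and $\limsup_{z\uparrow z_+}n(z)\le n(z_+)=-Y/r<-K$ by \eqref{eq:W2}. Hence $n(z)=-K$ for exactly one $z\in(z_-,z_+)$. The minimum is interior, since $W(z)>0$.

Now let $z\in(z_-,z_+)$ be arbitrary, and let $\ell$ be any critical point of $W$. We have $\cL W'=-C_0'\le0$ and $W'(z)=W_1'(z)+q(0)(g(z)-Y)>0$. The transform \eqref{eq:transform} of $W'$ is therefore concave, zero at $\ell$ and positive at $z$. Thus $W'>0$ on $(\ell,z]$ and $W''(\ell)>0$. It follows that there is at most one critical point, and that it is the global minimum. This proves uniqueness, (i) and (ii).

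Suppose that (iii) fails. In the slack case $w(-\infty)=Y/r>0$. So in both cases $w$ attains a non-positive minimum over $[\ell,z]$ at some real $\zeta_0<z$. By \eqref{eq:w} we must have $g(\zeta_0)<Y$, that is, $\cL w(\zeta_0)<0$. This is impossible at an interior non-positive minimum. If $\zeta_0=\ell$, then $w'(\ell)=w(\ell)-K-W_1(\ell)<0$, which is also impossible.
\end{proof}

From now on $z=z(Y)$ and $\ell=\ell(Y)$ are given by Proposition \ref{prop:free}. The retirement wealth threshold is $\bar x(Y):=W_1(z)>0$. Define $\zeta=\zeta(x,Y)\ge\ell$ by $W(\zeta)=x$ if $x<\bar x(Y)$, and by $W_1(\zeta)=x$ otherwise. Our main objects are the two distances
\[
d(x,Y):=(z-\zeta)^+,\qquad D(Y):=z-\ell\in(0,\infty].
\]

\begin{remark}
In the slack case, \eqref{eq:w2} is the solution found in \cite[Section 6]{GS} and \cite[Proposition 3.3]{JK}. Our $W$ corresponds to $-\tilde V'$, where $\tilde V$ is the dual function in \cite[(5.4)]{GS}. Theorem 5.2 of \cite{GS} uses $-\tilde V_{\rm pre}'$ instead, which leaves out the payoff at $\tau$ in $\tilde V$. That term is needed for wealth to be continuous at retirement, so we include a complete verification.
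\end{remark}

\section{Verification and summary}\label{sec:verify}

For $d\ge0$ and $D\in(0,\infty]$, let
\[
T_d:=\inf\{t\ge0:Z_t\ge d\},\qquad \hat T_D:=\inf\Big\{t\ge0:Z_t-\min_{s\le t}Z_s\ge D\Big\},
\]
with $\inf\emptyset=\infty$. Note that the process $Z$ does not depend on $x$ or $Y$.

\begin{theorem}[Verification]\label{thm:verify}
An optimal plan exists. The retirement time of every optimal plan is almost surely equal to
\begin{equation}\label{eq:tau}
\tau^*(x,Y):=T_{d(x,Y)}\wedge\hat T_{D(Y)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $A_t:=\max_{s\le t}(\ell-\zeta-Z_s)^+$, which vanishes in the slack case. Since
\[
\zeta+Z_t+A_t=\max\Big(\zeta+Z_t,\ \ell+Z_t-\min_{s\le t}Z_s\Big),
\]
$\tau^*$ is the first time at which this reflected process lies in $[z,\infty)$. Put $\Psi_1:=R\psi_1\ge0$ and $\Psi_0:=\Psi_1+w$. Then $\Psi_0$ is $C^1$ and piecewise $C^2$, $\Psi_0'-\Psi_0=W$ on $(-\infty,z]$, and
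\[
\cL\Psi_1+\psi_1=0,\qquad\cL\Psi_0+\psi_0+Y=(Y-g)\mathbf 1_{(z,\infty)} .
\]

Take any plan allowed in \eqref{eq:objective}. Put $i_t:=\mathbf 1_{\{t\ge\tau\}}$, $\xi_t:=\zeta+Z_t+A_{t\wedge\tau}$ and $N_t:=e^{-\beta t-\xi_t}\le e^{-\zeta}H_t$. Define
\begin{align*}
M_t&:=\int_0^te^{-\beta s}u_{i_s}(c_s)\dd s+N_t\{X_t+\Psi_{i_t}(\xi_t)\},\\
\Gamma_t&:=\int_0^tN_s\{\psi_{i_s}(\xi_s)-e^{\xi_s}u_{i_s}(c_s)+c_s\}\dd s+\int_0^{t\wedge\tau}N_s(g(\xi_s)-Y)\mathbf 1_{\{\xi_s>z\}}\dd s\\
&\qquad+\int_0^{t\wedge\tau}N_s(X_s+K)\dd A_s+N_\tau w(\xi_\tau)\mathbf 1_{\{\tau\le t\}},
\end{align*}
where the third term of $\Gamma$ is absent in the slack case. All four terms are non-negative and non-decreasing. Before $\tau$, the process $A$ increases only when $\xi=\ell$, where $\Psi_0'-\Psi_0=-K$. Hence It\^o's lemma shows that $M+\Gamma$ is a local martingale starting from $M_*:=e^{-\zeta}(x+\Psi_0(\zeta))$.

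The last term of $M_t$ is at least $-e^{-\zeta}H_tY/r$. So on bounded time intervals $M+\Gamma$ is bounded below by an integrable random variable, and it is a supermartingale. Letting $t\to\infty$ and using $\E H_t=e^{-rt}$, we obtain
\begin{equation}\label{eq:upper}
\E\int_0^\infty e^{-\beta s}u_{i_s}(c_s)\dd s+\E\Gamma_\infty\le M_* .
\end{equation}

Now take $\tau=\tau^*$ and
\[
(X_t,c_t,\pi_t)=\begin{cases}\big(W,\ C_0,\ \frac\theta\sigma W'\big)(\xi_t),&t<\tau^*,\\[2pt] \big(W_1,\ C_1,\ \frac\theta\sigma W_1'\big)(\xi_t),&t\ge\tau^*.\end{cases}
\]
This plan satisfies \eqref{eq:wealth} by It\^o's lemma, because $\cL W=Y-C_0$, $\cL W_1=-C_1$, $W(z)=W_1(z)$, and $W'(\ell)=0$ when $\ell$ is finite. It is admissible by Proposition \ref{prop:free}, and it has $\Gamma=0$. Let
\[
v_i(\eta):=e^{-\eta}R\psi_i'(\eta)=\E\int_0^\infty e^{-\beta t}u_i(C_i(\eta+Z_t))\dd t ,
\]
where the integral converges absolutely. If $\zeta\ge z$, the payoff of the plan is $v_1(\zeta)=M_*$.

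Let $\zeta<z$. For $t\le\tau^*$, the last term of $M_t$ is $e^{-\beta t-\xi_t}\Psi_0'(\xi_t)$. In the binding case, $M_{t\wedge\tau^*}$ is bounded. In the slack case, \eqref{eq:w2} shows that $e^{-\eta}\Psi_0'(\eta)-v_0(\eta)$ is a multiple of $e^{(b-1)\eta}$ for $\eta\le z$. So $M_{t\wedge\tau^*}$ differs by a bounded process from
\[
\E\Big[\int_0^\infty e^{-\beta s}u_0(C_0(\zeta+Z_s))\dd s\,\Big|\,\mathcal F_{t\wedge\tau^*}\Big].
\]
In both cases it is a uniformly integrable martingale, and therefore
\[
M_*=\E\Big[\int_0^{\tau^*}e^{-\beta s}u_0(c_s)\dd s+e^{-\beta\tau^*}v_1(z)\Big].
\]
By the strong Markov property, this is the payoff of the plan. Hence the plan is optimal.

By \eqref{eq:upper}, every optimal plan has $\Gamma_\infty=0$. The fourth term of $\Gamma$ and Proposition \ref{prop:free}(iii) give $\tau\ge\tau^*$. The second term gives $\tau\le\tau^*$, since $Z$ spends positive time above $Z_{\tau^*}$ in every right neighborhood of $\tau^*$.
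\end{proof}

\section{Properties of the optimal retirement date}\label{sec:properties}

Let $Y<Y'$. We say that the raise from $Y$ to $Y'$ \emph{postpones} retirement if $\tau^*(x,Y')\ge\tau^*(x,Y)$ on every path, and that it \emph{hastens} retirement if the reverse inequality holds on every path. By \eqref{eq:tau}, we have to study how $d$ and $D$ depend on the wage.

We first treat $z$ and $d$ as free variables. For a function $h$ that is bounded on left half-lines, define the averages
\[
\av h(z,d):=\frac1{Q(d)}\int_0^dq(t)\,h(z-d+t)\dd t\quad(0<d<\infty),\qquad\av h(z,\infty):=P_ah(z).
\]

\begin{lemma}\label{lem:average}\ \\
(i) The ratio $q/Q$ is strictly decreasing on $(0,\infty)$, with limit $(q/Q)(\infty):=a$.\\
(ii) If $h$ is non-decreasing, then $\av h(z,d)$ is non-increasing in $d\in(0,\infty]$.\\
(iii) If $h$ is continuous, then $\av h$ is continuous on $\R\times(0,\infty]$.
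\end{lemma}

\begin{proof}
Since $b>1$, the function
\[
re^{-at}Q(t)=\frac{b(a+1)}{a+b}-\frac{a(b-1)}{a+b}e^{-(a+b)t}-e^{-at}
\]
is strictly concave. So $Q$ is strictly log-concave, which gives (i).

We have $\av h(z,d)=\E h(z-\eta_d)$, where $\eta_d$ takes values in $[0,d]$ and $\mathbb P(\eta_d>t)=Q(d-t)/Q(d)$ for $t\le d$. By (i), this probability increases with $d$, and its limit is $e^{-at}$. This proves (ii). The density $q(d-t)/Q(d)$ of $\eta_d$ tends to $ae^{-at}$, and for $d\ge1$ it is bounded by a constant times $e^{-at}$. So (iii) follows by dominated convergence.
\end{proof}

By \eqref{eq:W}, the wealth at distance $d$ below a boundary $z$ is
\[
F(z,d,Y):=W_1(z-d)+Q(d)\{Y-\av g(z,d)\}.
\]
This function is $C^2$ by \eqref{eq:W2}. Its partial derivatives are
\begin{equation}\label{eq:F}
F_d=-W'(z-d),\qquad F_Y=Q(d),\qquad F_z=-Q(d)\Lambda(z,d),
\end{equation}
where
\[
\Lambda(z,d):=\av{g'}(z,d)-\frac{W_1'(z-d)}{Q(d)} .
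\]
We read every fraction with denominator $Q(\infty)$ as zero, except for $(q/Q)(\infty)=a$. Thus $\Lambda(z,\infty)=G'(z)$, and $\Lambda$ is continuous on $\R\times(0,\infty]$.

\begin{lemma}\label{lem:derivative}
Let $\lambda:=\Lambda(z(Y),D(Y))$.\\
(i) $\lambda>0$, and $z\in C^1((0,\Delta))$ with $z'=1/\lambda$.\\
(ii) The function $d$ is $C^1$ on the open set
\[
\mathcal U:=\{(x,Y):0<Y<\Delta,\ -\min(K,Y/r)<x<\bar x(Y)\}.
\]
There $\partial_xd<0$ and
\begin{equation}\label{eq:dY}
\partial_Yd=\frac{Q(d)}{\lambda W'(z-d)}\{\Lambda(z,D)-\Lambda(z,d)\}.
\end{equation}
(iii) In the binding case, $D$ is $C^1$ and
\begin{equation}\label{eq:DY}
D'=\frac{Q(D)\Lambda_d(z,D)}{\lambda W''(\ell)} .
\end{equation}
(iv) $d(x,Y)\to\infty$ and $D(Y)\to\infty$ as $Y\uparrow\Delta$. If $-\min(K,\Delta/r)<x<0$, then also $d(x,Y)\to\infty$ as $Y\downarrow-rx$.
\end{lemma}

\begin{proof}
In the slack case, $\lambda=G'(z)>0$ and $z=G^{-1}(Y)$. In the binding case, $(z,D)$ solves $F=-K$ and $F_d=0$. At this point $F_{dd}=W''(\ell)>0$, and $F_z=-q(D)(g(z)-Y)<0$ by \eqref{eq:Wz}. So $\lambda>0$. The implicit function theorem and the uniqueness in Proposition \ref{prop:free} show that $z$ and $D$ are $C^1$. Differentiating $F=-K$ gives $z'=1/\lambda$. Differentiating $F_d=0$ and using $F_{dY}=q$ and $F_{dz}=-q\Lambda-Q\Lambda_d$ gives \eqref{eq:DY}.

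To join the two cases, evaluate \eqref{eq:W2} at $\ell$. By Proposition \ref{prop:free}(i) and $b(a+1)\ge a+b$, in the binding case
\begin{equation}\label{eq:bound}
rW_0(\ell)+(Y-G(z))e^{aD}\le Y-rK ,
\end{equation}
and both terms on the left are positive. If $0<rK<\Delta$, it follows that $G(z)\to rK$ and $\ell\to-\infty$ as $Y\downarrow rK$. Thus $z$ and $\lambda$ are continuous at $rK$, which completes (i). Part (ii) follows by differentiating $F(z(Y),d,Y)=x$ and using \eqref{eq:F}.

For (iv), \eqref{eq:W2} gives $W_0(\zeta)\le x+Y/r$ whenever $x<\bar x(Y)$. Hence $\zeta\to-\infty$ as $Y\downarrow-rx$, which proves the second claim. By the same bound and $D\ge d$, the first claim follows once we show that $z\to\infty$ as $Y\uparrow\Delta$. This is clear if $K\ge\Delta/r$, since $G<\Delta$. Let $K<\Delta/r$ and suppose that $z$ stays bounded. Then $D$ stays bounded by \eqref{eq:bound}. Since $g\le\Delta$, we get $-K\ge W_1(\ell)-Q(D)(\Delta-Y)>0$ for $Y$ near $\Delta$, a contradiction.
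\end{proof}

\begin{theorem}[Effect of a raise for every utility]\label{thm:main}
Let $0<Y<Y'<\Delta$.\\
(i) For every $K$ and every $x\ge0$, the function $d(x,\cdot)$ is non-decreasing on $(0,\Delta)$, and it is strictly increasing where it is positive.\\
(ii) If $K=0$ or $K\ge\Delta/r$, then the raise postpones retirement for every $x\ge0$. The inequality is strict whenever $x<\bar x(Y')$ and $\tau^*(x,Y)<\infty$.\\
(iii) If $0<K<\Delta/r$, $Y=rK$ and $0\le x<\bar x(Y)$, then $\tau^*(x,Y')<\tau^*(x,Y)$ with positive probability.\\
(iv) If $-\min(K,Y'/r)<x<0$, then the raise hastens retirement for all $Y>-rx$ close enough to $-rx$. The inequality is strict whenever $\tau^*(x,Y')<\infty$.
\end{theorem}

\begin{proof}
(i) Let $(x,Y)\in\mathcal U$ with $x\ge0$, and write $d=d(x,Y)<D$. We claim that
\begin{equation}\label{eq:key}
\Lambda(z,d)<\Lambda(z,D).
\end{equation}
If $z-d\ge\delta$, then $\av{g'}(z,d)=0$ by Lemma \ref{lem:basic}(iii). So $\Lambda(z,d)<0<\lambda$.

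Let $z-d<\delta$. For finite $t\ge d$, Lemma \ref{lem:basic}(iii) gives $W_1'(z-t)=bW_1(z-t)$ and $g'=g-C_\Delta$. Eliminating $\av g$ with the definition of $F$, we obtain
\begin{equation}\label{eq:identity}
\Lambda(z,t)=Y-\frac{F(z,t,Y)}{Q(t)}-\rho(t),\qquad
\rho(t):=\av{C_\Delta}(z,t)+(b-1)\frac{W_1(z-t)}{Q(t)} .
\end{equation}
In the slack case this also holds for $t=\infty$, because $G(z)=Y$. The first term of $\rho$ is non-increasing by Lemma \ref{lem:average}(ii). The second term has a strictly negative derivative, because $b>1$. Therefore
\[
\Lambda(z,D)-\Lambda(z,d)=\frac{\min(K,Y/r)}{Q(D)}+\frac{x}{Q(d)}+\rho(d)-\rho(D)>0 .
\]
This proves \eqref{eq:key}, and so $\partial_Yd>0$ by \eqref{eq:dY}.

The only case with $0\le x<\bar x(Y)$ outside $\mathcal U$ is $x=K=0$, where $d=D$. Here $\ell<\delta$, since $\lambda>0$. So \eqref{eq:identity} holds for $t$ near $D$. As $F=F_d=0$ at $t=D$, we get $\Lambda_d(z,D)=-\rho'(D)>0$. By \eqref{eq:DY},
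\begin{equation}\label{eq:K0}
D'>0\qquad\text{when }K=0 .
\end{equation}
Finally, $d=0$ exactly when $x\ge\bar x(Y)$, and $\bar x$ is increasing by Lemma \ref{lem:derivative}(i). This proves (i).

(ii) If $K\ge\Delta/r$, then $D=\infty$ for all wages. If $K=0$, then $D$ is strictly increasing by \eqref{eq:K0}. The claim follows from (i), \eqref{eq:tau} and the continuity of $Z$.

(iii) Here $D(Y)=\infty$, $D(Y')<\infty$ and $d(x,Y)>0$. With positive probability, $Z$ falls to $-D(Y')$ and returns to $0$ before reaching $d(x,Y)$. On this event, $\tau^*(x,Y')\le\hat T_{D(Y')}<T_{d(x,Y)}=\tau^*(x,Y)$.

(iv) For $Y$ close to $-rx$ we are in the slack case, and $d(x,Y)>d(x,Y')$ by Lemma \ref{lem:derivative}(iv). Now use \eqref{eq:tau}.
\end{proof}

We next determine what happens in the cases where monotonicity fails.

\begin{theorem}[Shape of the lifetime labor supply curve]\label{thm:U}
Suppose that $-u''/u'$ is non-increasing and that $K>0$. Put $\bar K:=\min(K,\Delta/r)$. Then there are a wage $Y_K$ and a continuous, strictly decreasing bijection $Y^*:(-\bar K,0)\to(0,Y_K)$, with $Y^*(x)>-rx$, such that the following hold.\\
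(i) For $-\bar K<x<0$, the function $d(x,\cdot)$ is strictly decreasing on $(-rx,Y^*(x)]$ and strictly increasing on $[Y^*(x),\Delta)$. It tends to $\infty$ at both ends.\\
(ii) If $K\ge\Delta/r$, then $Y_K=\Delta$. Otherwise $rK<Y_K<\Delta$, and $D$ is strictly decreasing on $(rK,Y_K]$ and non-decreasing on $[Y_K,\Delta)$.
\end{theorem}

\begin{proof}
We have $C_0'=-(u'/u'')(C_0)$ where $C_0>0$, and $C_0'=0$ to the left of this set. So $C_0'$ is non-decreasing.

\emph{Step 1: for each wage there is at most one critical wealth.} Fix $Y$, and for $\eta<z$ put
\[
\Xi(\eta):=Q(z-\eta)\{\lambda-\Lambda(z,z-\eta)\}=W'(\eta)-q(z-\eta)(g(z)-Y)+\lambda Q(z-\eta).
\]
The second expression comes from \eqref{eq:F} and \eqref{eq:Wz}. By \eqref{eq:dY}, $\partial_Yd$ has the sign of $\Xi(z-d)$. We have
\[
\cL\Xi=\lambda-C_0',\qquad\Xi(z)=W_1'(z)>0 .
\]
In the binding case $\Xi(\ell)=0$. In the slack case $\lambda=a(g(z)-Y)$, so
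\[
\Xi(\eta)=W'(\eta)-\frac\lambda r\big(1+(b-1)e^{b(\eta-z)}\big)\longrightarrow-\frac\lambda r\qquad\text{as }\eta\to-\infty .
\]

Consider the transform $\tilde\Xi$ on the interval $[v_\ell,v_z]$ corresponding to $[\ell,z]$, where $v_\ell=0$ in the slack case. In both cases $\tilde\Xi(v_\ell)=0<\tilde\Xi(v_z)$. Since $C_0'$ is non-decreasing, there is $\hat v\in[v_\ell,v_z]$ such that $\tilde\Xi$ is strictly convex on $[v_\ell,\hat v]$ and concave on $[\hat v,v_z]$. At an interior zero $v\le\hat v$, strict convexity and $\tilde\Xi(v_\ell)=0$ give $\tilde\Xi'(v)>0$. At an interior zero $v\ge\hat v$, concavity and $\tilde\Xi(v_z)>0$ give the same. Hence $\Xi$ has at most one zero in $(\ell,z)$, and its derivative there is positive.

Let $\mathcal O$ be the set of wages for which this zero exists. For $Y\in\mathcal O$, write the zero as $z-d^*$ and put $x^*(Y):=W(z-d^*)$. Then $\partial_Yd(x,Y)$ has the sign of $x-x^*(Y)$. Since $\partial_Yd$ is continuous on $\mathcal U$, the set $\mathcal O$ is open and $x^*$ is continuous. Every slack wage belongs to $\mathcal O$, and $x^*<0$ by \eqref{eq:key}.

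If $Y\in\mathcal O$ is binding, then $\tilde\Xi$ is negative just to the right of $v_\ell$. This forces $\hat v>v_\ell$, and convexity gives $\Xi'(\ell)<0$. At every zero of $\Xi$ we have $\Xi'=Q\Lambda_d$. With the convention $\Lambda_d(z,\infty):=0$, we conclude that
\begin{equation}\label{eq:signs}
\Lambda_d(z,d^*)>0\ge\Lambda_d(z,D)\qquad\text{for }Y\in\mathcal O ,
\end{equation}
and, by \eqref{eq:DY}, that $D'<0$ at the binding wages of $\mathcal O$. If $Y\notin\mathcal O$, then $\Xi>0$ on $(\ell,z]$, so $\partial_Yd>0$ and $D'\ge0$.

\emph{Step 2: the critical wealth decreases with the wage.} Let $Y\in\mathcal O$ with $Y\ne rK$. By \eqref{eq:signs} and the implicit function theorem, $d^*$ is $C^1$ near $Y$. Differentiating $\Lambda(z,d^*)=\Lambda(z,D)$ gives
\[
\Lambda_d(z,d^*)\,(d^*)'=\{\Lambda_z(z,D)-\Lambda_z(z,d^*)\}z'+\Lambda_d(z,D)D' .
\]
The last term is absent in the slack case, and it is non-negative by \eqref{eq:DY} in the binding case. We claim that $\Lambda_z(z,D)>\Lambda_z(z,d^*)$.

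Suppose that $z<\delta$. On $(-\infty,\delta)$ we have $g''=g'-C_0'$ almost everywhere and $W_1''=bW_1'$. Hence, for $t\in(0,\infty]$,
\[
\Lambda_z(z,t)=\Lambda(z,t)-\av{C_0'}(z,t)-(b-1)\frac{W_1'(z-t)}{Q(t)} .
\]
The first term equals $\lambda$ at both $t=d^*$ and $t=D$. The claim follows from Lemma \ref{lem:average}(ii), because $C_0'$ is non-decreasing and the last fraction is strictly decreasing in $t$.

Suppose that $z\ge\delta$, so that $g'(z)=0$. The derivative of $Q(t)\Lambda(z,t)$ in $z$ with $z-t$ held fixed is $q(t)g'(z)=0$. Hence
\[
\Lambda_z(z,t)=-(q/Q)(t)\,\Lambda(z,t)-\Lambda_d(z,t).
\]
This also holds for $t=\infty$, because $G''=a(g'-G')$. The claim now follows from $\lambda>0$, Lemma \ref{lem:average}(i) and \eqref{eq:signs}.

Thus $(d^*)'>0$. Since $d^*=d(x^*(Y),Y)$ and $\partial_Yd=0>\partial_xd$ at this point, we get $(x^*)'<0$. By continuity, $x^*$ is strictly decreasing on each component of $\mathcal O$.

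\emph{Step 3: the range of the critical wealth.} Suppose that a component of $\mathcal O$ has a left endpoint $Y_0>0$. Then $Y_0\notin\mathcal O$, so $Y_0>rK$. By Step 2, $x^*(Y_0+)\in(-K,0]$. Hence $(x^*(Y_0+),Y_0)\in\mathcal U$, and $\partial_Yd$ vanishes there by continuity. This contradicts $Y_0\notin\mathcal O$. Therefore $\mathcal O=(0,Y_K)$ for some $Y_K\le\Delta$. Also $x^*(0+)=0$, because $-Y/r<x^*(Y)<0$.

Let $K<\Delta/r$. Then $Y_K>rK$. Since $D$ decreases on $(rK,Y_K)$ and $D(\Delta-)=\infty$, we have $Y_K<\Delta$. Moreover $x^*(Y_K-)=-K$, since otherwise the preceding argument would give $Y_K\in\mathcal O$.

Let $K\ge\Delta/r$. Then $Y_K=\Delta$. If $-\Delta/r<x<x^*(\Delta-)$ for some $x$, then $d(x,\cdot)$ would be decreasing on $(-rx,\Delta)$, contrary to Lemma \ref{lem:derivative}(iv). So $x^*(\Delta-)=-\Delta/r$.

In both cases $x^*$ is a decreasing bijection from $(0,Y_K)$ onto $(-\bar K,0)$. Let $Y^*$ be its inverse. The signs found in Step 1 and Lemma \ref{lem:derivative}(iv) give (i) and (ii).
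\end{proof}

\begin{corollary}\label{cor:phase}
Under the assumptions of Theorem \ref{thm:U}, put $Y^*(x):=0$ for $x\ge0$. Let $(x,Y)\in\mathcal U$ and $Y<Y'<\Delta$.\\
(i) If $Y'\le Y^*(x)$, the raise hastens retirement.\\
(ii) If $Y^*(x)\le Y<Y'\le rK$, or if $Y\ge Y_K$, the raise postpones retirement.\\
(iii) If $Y^*(x)\le Y$ and $rK<Y'\le Y_K$, then each of the two agents retires strictly before the other with positive probability.\\
In particular, if $K\ge\Delta/r$ and $x<0$, then the wage $Y^*(x)$ minimizes the retirement date on every path.
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:tau} and Theorems \ref{thm:main} and \ref{thm:U}. In (iii) we have
\[
0<d(x,Y)<d(x,Y')<D(Y')<D(Y).
\]
The agent with wage $Y$ retires first if $Z$ reaches $d(x,Y)$ before $d(x,Y)-D(Y')$. The agent with wage $Y'$ retires first if $Z$ stays close to a path that decreases to $-2D(Y')$ and then increases to $0$. Both events have positive probability.
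\end{proof}

\begin{remark}[Economic interpretations]
A raise makes work more rewarding, but it also makes the agent richer, and richer agents retire earlier because $\partial_xd<0$. For a debt-free agent the first effect always wins. A debtor must repay before she retires. When the wage barely covers the interest, a raise greatly shortens the repayment period, and the second effect wins.

An intermediate credit limit adds another channel. By Theorem \ref{thm:main}(i), a debt-free agent can retire earlier after a raise only when $\hat T_{D(Y')}<T_{d(x,Y')}$, that is, after losses have driven her to the credit limit. She is then a debtor, and $D(Y')=d(-K,Y')$ is her distance from retirement.
\end{remark}

\section{Benchmark case (exponential utility)}\label{sec:exp}

Let $K=\infty$ and $u(c)=(1-e^{-\gamma c})/\gamma$, so that $C_0(\zeta)=\zeta^+/\gamma$. Suppose that $z\le0$. Then \eqref{eq:W2} and Lemma \ref{lem:basic}(ii) show that $rW(\zeta)+Y$ is a multiple of $e^{b\zeta}$. Hence, for every $\varphi$ in \eqref{eq:phi},
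\begin{equation}\label{eq:explicit}
d(x,Y)=\frac1b\ln\frac{Y+r\bar x(Y)}{Y+rx}\qquad\text{for }-\frac Yr<x\le\bar x(Y).
\end{equation}

For the model of \cite{GS}, Theorems \ref{thm:main} and \ref{thm:U} both apply, and the critical wealth is explicit at low wages. Here $\delta=\gamma\Delta$ and $G(z)=\hat Ye^z$ for $z\le0$, where $\hat Y:=\frac a{a+1}u(\Delta)$. For $Y\le\hat Y$, formula \eqref{eq:resolvent} and the equation $\partial_Yd=0$ in \eqref{eq:explicit} give
\[
\bar x(Y)=\frac{ae^{-b\gamma\Delta}}{\gamma rb(a+b)}\Big(\frac Y{\hat Y}\Big)^b,\qquad
x^*(Y)=-\frac{(b-1)\,Y\,\bar x(Y)}{Y+br\,\bar x(Y)} .
\]
For the parameters $\beta=0.03$, $r=0.01$, $\mu=0.07$, $\sigma=0.2$, $\gamma=3$ and $\Delta=0.3$ used in \cite{GS}, we find $\hat Y\approx0.024$ and $x^*(\hat Y)\approx-0.19$. At this wage, a small raise hastens retirement once the debt exceeds about $8\%$ of the borrowing capacity $\hat Y/r$.

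We finally show that Theorem \ref{thm:main}(ii) characterizes perfect substitution.

\begin{theorem}[Converse]\label{thm:converse}
Let $K=\infty$, fix the market $(r,\mu,\sigma)$, and let $\varphi$ satisfy \eqref{eq:phi}. The following are equivalent.\\
(i) $\varphi(c)=c+\Delta$ for all $c\ge0$.\\
(ii) For all $u$ and $\beta$ as in Section \ref{sec:problem} and all $x\ge0$, every raise within $(0,\Delta)$ postpones retirement.\\
(iii) For every exponential $u$, every $\beta>0$ and $x=0$, every raise within $(0,\Delta)$ postpones retirement.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. Then $\varphi'(0)>1$ by concavity. Choose $\gamma$ so small that $\zeta_1:=\gamma\Delta-\ln\varphi'(0)<0$. Then $C_1>0$ exactly on $(\zeta_1,\infty)$, while $C_0=0$ on $(-\infty,0]$. Since $g(\zeta_1)=e^{\zeta_1}u(\Delta)<\Delta$, we can fix $z\in(\zeta_1,0)$ with $g(z)<\Delta$. These choices do not depend on $\beta$. By Lemma \ref{lem:basic}(i),
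\[
\frac{G'(z)}{G(z)}=1+\frac{P_aC_1(z)}{P_ag(z)} .
\]
As $\beta\downarrow0$, we have $a\to2r/\theta^2>0$ and $b\to1$, so the right-hand side has a limit greater than $1$. For small $\beta$ we therefore have
\[
\frac{G'(z)}{G(z)}>b\ge\frac{W_1'(z)}{W_1(z)} .
\]
Thus $\bar x(Y)/Y=(W_1/G)(z(Y))$ is strictly decreasing near the wage $G(z)\in(0,\Delta)$. By \eqref{eq:explicit}, so is $d(0,Y)$. A small raise makes retirement strictly earlier on every path on which it occurs, and (iii) fails.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

When leisure is a perfect substitute for consumption, the retirement threshold always rises with the wage, but the retirement date need not. For debt-free agents the date does rise, on every path and for every utility function, when borrowing is unrestricted or forbidden. Under non-increasing absolute risk aversion, the exceptions are described by the two critical wages $Y^*(x)$ and $Y_K$. In the model of Gang and Shin, the lifetime labor supply curve is therefore increasing for $x\ge0$ and U-shaped for every $x<0$. No other specification in the class \eqref{eq:phi} guarantees the first property. Our pathwise comparisons use a constant wage, constant market coefficients and an infinite horizon. They do not cover a mandatory retirement age, for which the boundary depends on time.

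\begin{thebibliography}{99}

\bibitem{BCM} D.~E. Bloom, D.~Canning, and M.~Moore, \emph{The effect of improvements in health and longevity on optimal retirement and saving}, NBER Working Paper 10919, 2004.

\bibitem{C} R.~Chetty, \emph{A bound on risk aversion using labor supply elasticities}, NBER Working Paper 12067, 2006.

\bibitem{CS} K.~J. Choi and G.~Shim, \emph{Disutility, optimal retirement, and portfolio selection}, Math. Finance, 16 (2006), pp.~443--467.

\bibitem{CH} J.~C. Cox and C.-F. Huang, \emph{Optimal consumption and portfolio policies when asset prices follow a diffusion process}, J. Econom. Theory, 49 (1989), pp.~33--83.

\bibitem{DK} S.~Dayanik and I.~Karatzas, \emph{On the optimal stopping problem for one-dimensional diffusions}, Stochastic Process. Appl., 107 (2003), pp.~173--212.

\bibitem{DM} G.~Ding and D.~Marazzina, \emph{Sensitivity of optimal retirement problem to liquidity constraints}, arXiv:2108.09035, 2021.

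\bibitem{DL} P.~H. Dybvig and H.~Liu, \emph{Lifetime consumption and investment: retirement and constrained borrowing}, J. Econom. Theory, 145 (2010), pp.~885--907.

\bibitem{E} J.~G. Eisenhauer, \emph{Labor supply with Friedman--Savage preferences}, Stud. Econ. Finance (2014), doi:10.1108/SEF-08-2012-0095.

\bibitem{EJ} N.~El Karoui and M.~Jeanblanc-Picqu\'e, \emph{Optimization of consumption with labor income}, Finance Stoch., 2 (1998), pp.~409--440.

\bibitem{FP} E.~Farhi and S.~Panageas, \emph{Saving and investing for early retirement: a theoretical analysis}, J. Financial Econ., 83 (2007), pp.~87--121.

\bibitem{GPS} T.~U. Gang, S.~Park, and Y.~H. Shin, \emph{Retirement planning with borrowing constraints and income support}, arXiv:2611.33603, 2026.

\bibitem{GS} T.~U. Gang and Y.~H. Shin, \emph{Impact of income and leisure on optimal portfolio, consumption, retirement decisions under exponential utility}, arXiv:2412.03001, 2024.

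\bibitem{HJO} G.~Ha, J.~Jeon, and J.~Ok, \emph{Finite-horizon portfolio choice, labor supply, and early retirement under borrowing constraints}, arXiv:2606.21382, 2026.

\bibitem{HP} H.~He and H.~F. Pag\`es, \emph{Labor income, borrowing constraints, and equilibrium asset prices}, Econom. Theory, 3 (1993), pp.~663--696.

\bibitem{JK2} J.~Jeon and H.~K. Koo, \emph{A problem of optimal switching and singular control with discretionary stopping in portfolio selection}, arXiv:2107.11735, 2021.

\bibitem{JK} J.~Jeon and H.~K. Koo, \emph{A unified approach to retirement and consumption-portfolio choice}, arXiv:2111.00369, 2021.

\bibitem{KLS} I.~Karatzas, J.~P. Lehoczky, and S.~E. Shreve, \emph{Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon}, SIAM J. Control Optim., 25 (1987), pp.~1557--1586.

\bibitem{KW} I.~Karatzas and H.~Wang, \emph{Utility maximization with discretionary stopping}, SIAM J. Control Optim., 39 (2000), pp.~306--329.

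\bibitem{KS} M.~S. Kimball and M.~D. Shapiro, \emph{Social Security, retirement and wealth: theory and implications}, Michigan Retirement Research Center Working Paper 2003-054, 2003.

\bibitem{M1} R.~C. Merton, \emph{Lifetime portfolio selection under uncertainty: the continuous-time case}, Rev. Econom. Statist., 51 (1969), pp.~247--257.

\bibitem{M2} R.~C. Merton, \emph{Optimum consumption and portfolio rules in a continuous-time model}, J. Econom. Theory, 3 (1971), pp.~373--413.

\end{thebibliography}

\end{document}
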